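# Finding and Drawing the Hidden Geometry of a Sparse Small-World Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the geometry behind Kleinberg's small-world model can be recovered from the graph alone, when the degrees are Poisson with constant mean $c$ and no lattice edges are added. The $n$ vertices fill a $d$-dimensional torus. For fixed $0<a<1$, the task is to estimate their distances with a small relative error and an additive error $n^{a/d}$, allowing $o(n)$ exceptional vertices. We show that the optimal fraction of vertices on which this can be done is the relative size of the 2-core of an Erdős–Rényi graph of mean degree $ca$. A polynomial-time algorithm, given $c$ and $d$, comes arbitrarily close to this fraction, and no algorithm exceeds it. In particular, a positive fraction of the graph can be mapped exactly when $a>1/c$.

## 1. Introduction

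Many networks are shaped by a geometry that we cannot observe, such as the locations or interests of their members. Clustering and drawing are attempts to recover that geometry. Both are difficult in a small-world network, where long links bring unrelated vertices within a few steps of one another.

This difficulty motivates [Chung and Tsiatas 12]. That paper replaces graph distance by a distance built from PageRank, searches for the scales at which communities appear, and draws each vertex using the reciprocals of its PageRank scores from a few centers. Its guarantee concerns graphs made of a few well-separated parts. The question behind it is left open: *how much of the hidden geometry of a small-world graph can be found, and down to what scale?*

We answer this question for the model of [Kleinberg 00], in which the vertices fill a $d$-dimensional torus and a link of length $t$ has probability proportional to $t^{-d}$. We take Poisson degrees of constant mean $c$ and omit the lattice edges. The neighborhood of a typical vertex is then a tree, so counting common neighbors reveals nothing.

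Our main result, Theorem 4.1, says that the limit of resolution is a region containing $n^{1/c}$ vertices. For $1/c<a<1$, a polynomial-time algorithm finds a positive fraction of the vertices and estimates all distances among them, within a factor $1\pm\epsilon$ and an additive error $n^{a/d}$. For $a\le 1/c$, no algorithm can do so. If $o(n)$ exceptional vertices are allowed, we find the optimal fraction for every $a$.

The closest earlier work is [Abraham et al. 15], which recovers the hidden distances when the degrees are at least polylogarithmic. Its results for bounded degree rely on additional lattice-like edges. Growing degrees are also assumed in [Li et al. 17], and an underlying local graph in [Fraigniaud et al. 10]. A Monte Carlo heuristic for the problem appears in [Sandberg 06].

The threshold can be compared with that of community detection. If boxes of $n^a$ sites are regarded as communities, an edge stays in its box with probability $a+o(1)$. The Kesten–Stigum condition for the corresponding block model is $ca^2>1$. By using the geometry at coarser scales, we reach $ca>1$. (For block models with very many communities, that condition can also be beaten by other means [Chin et al. 25].)

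Our algorithm follows the plan of Chung and Tsiatas in using random centers, and coordinates computed from reciprocals of diffusion scores. The scores are path counts, however, and we make no claim about their PageRank distance itself. We borrow the two-ball distance estimate from [Abraham et al. 15], and the comparison of breadth-first spheres through withheld edges from [Abbe and Sandon 15]. The main new step halves the scale of a family of approximate balls while restoring both their density and their purity. It can therefore be repeated $\Theta(\log n)$ times without accumulating error.

Section 2 defines the model. Section 3 introduces potentials and landmarks, and Section 4 gives the algorithms and the main theorem. The analysis occupies Sections 5 and 6, and the matching impossibility result is in Section 7. The last section derives a drawing algorithm.

## 2. Preliminaries

Fix $d\ge1$ and $c>0$. Let $V=\mathbb Z_L^d$, $n=L^d$ and $\lambda=\log n$. We write $|x-y|$ for Euclidean distance on the torus and $B(x,r)$ for its balls. Put
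$$K(x,y)=\kappa|x-y|^{-d}\quad(x\ne y),\qquad K(x,x)=0,$$
where $\kappa=\Theta(1/\lambda)$ makes the row sums equal to 1. The graph $G$ has an independent Poisson$(cK(x,y))$ number of edges between each pair $x,y$. Equivalently, each vertex $x$ draws Poisson$(c/2)$ contacts from $K(x,\cdot)$. An algorithm receives $c$, $d$ and this multigraph, with the vertices renamed by a uniformly random permutation.

An *$(a,\epsilon)$-map* consists of a set $U$ of vertices and numbers $\hat D(u,v)$ for $u,v\in U$. It has *at most $t$ exceptions* if, after some $t$ or fewer vertices are removed from $U$, all remaining pairs satisfy
$$\big|\hat D(u,v)-|u-v|\big|\le\epsilon|u-v|+n^{a/d}.\tag{2.1}$$

Let $\theta(\mu)$ be the survival probability of a Poisson$(\mu)$ branching process, and let
$$\zeta(\mu)=\Pr[\mathrm{Poisson}(\mu\theta(\mu))\ge2].$$
This is the probability that at least two children of the root have infinitely many descendants. It is also the limiting relative size of the 2-core of $G(n,\mu/n)$. The function $\zeta$ is continuous, and it is positive exactly when $\mu>1$.

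The *scale* of a length $r$ is $s(r)=(d\log r)/\lambda$. Summing over shells gives, for $1\le r\le L$,
$$K(x,B(x,r))=s(r)+O(1/\lambda),\qquad \sum_yK(x,y)|x-y|=O(L/\lambda).\tag{2.2}$$
Thus the scale of a random edge is asymptotically uniform on $[0,1]$. For a walk of $j$ steps with transition matrix $K$, conditioning on all steps but one gives
$$\Pr[\text{some step is longer than }t\text{ and the walk ends in }A]\le j|A|t^{-d}.\tag{2.3}$$

We use the usual coupling of breadth-first search with a *branching walk*. For the model with mean degree $b$, a particle at $x$ has Poisson$(bK(x,y))$ children at each $y$. Process the particles in breadth-first order. Delete a particle, with its descendants, if its site holds an earlier retained particle. The retained particles have the law of the search tree, and generation $j$ gives its *layer* $j$.

*High probability* means $1-o(1)$, and *overwhelming probability* means $1-n^{-\omega(1)}$. We intersect polynomially many overwhelming events without comment. Implied constants may depend on all fixed parameters unless we say otherwise.

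## 3. Potentials and Landmarks

Until Section 7, assume $ca>1$. Choose $c_1<c$ and $a_1<a$ with $c_1a_1>1$ and $\zeta(c_1a_1)>\zeta(ca)-\epsilon$. By coloring the edges at random, we obtain independent copies of the model with smaller degrees. One is the *main graph* $G_1$, of mean degree $c_1$. The others are $O(\lambda)$ *batches*, each of mean degree $q=\lambda^{-2}$.

The *potential* of a set $T$ is the function $\psi_T=K^3\mathbf 1_T$, with values in $[0,1]$. Put
$$I(Z;T,S)=\sum_{u\in Z}\psi_T(u)\psi_S(u),\qquad I(Z;T)=I(Z;T,V)=\sum_{u\in Z}\psi_T(u).$$
These sums depend on the hidden positions, but they can be measured. Given six batches with adjacency matrices $A_1,\dots,A_6$, let
$$\hat I(Z;T,S)=q^{-6}\sum_{u\in Z}(A_1A_2A_3\mathbf 1_T)(u)\,(A_4A_5A_6\mathbf 1_S)(u).$$

**Lemma 3.1.** *If $Z,T,S$ are independent of the six batches, then $\hat I=(1+O(1/\lambda))I+O(\lambda^{20})$ with overwhelming probability.*

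*Proof.* Replace the matrices $A_i/q$ by $K$ one at a time, conditioning on those still to be replaced. With overwhelming probability every $A_i$ has row sums at most $\lambda$. The expression is then a linear combination of independent Poisson variables with coefficients in $[0,2\lambda^{17}]$. Its conditional mean $\mu$ is the expression after the replacement. By Bernstein's inequality, it differs from $\mu$ by at most $\mu/\lambda+O(\lambda^{20})$ with overwhelming probability. □

Set
$$R=1+\left\lceil\frac{30\log\lambda}{\log(c_1a_1)}\right\rceil,\qquad \rho=\exp(\lambda^{0.1}).$$
Fix $\eta\in(0,a-a_1)$ so small that $(1+3\eta/a_1)^R\le\lambda^{0.05}$ for large $n$. The constants $k,\gamma$, then $H$, then $b,\tau,\delta$ will be chosen in Section 6, in this order.

We work at the radii $r_i=2^{-i}\delta L$, down to the last radius $r_*$ with $s(r_*)\ge a_1$. At radius $r$ we write
$$s=s(r),\qquad m=(c_1s)^{R-1}\ge\lambda^{30}.$$

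Consider the breadth-first tree of $G_1$ from a vertex $v$. A *branch* of $v$ is the set of vertices in layer $R$ that descend from one child of $v$. A set is *thin* if its density in every ball of radius $\rho$ is at most $\lambda^{-3}$.

A set $T$ is an *$r$-landmark* with center $z_T\in V$ if:

1. $|T|\ge r^d/\log\lambda$.
2. $T\setminus B(z_T,5r)$ is thin and has at most $r^d\lambda^{-3}$ elements.
3. $T\subseteq B(z_T,rn^{\eta/d})$.

We say that $T$ *covers* $x$ if it has density at least $\gamma$ in every ball of radius $\rho$ centered in $B(x,r)$. By condition 2, this forces $|x-z_T|\le5r$. An *$r$-atlas* is a family of $r$-landmarks in which every $x\in V$ is covered by some member. The centers are used only in the analysis.

The distance between two landmarks is estimated by
$$\mathrm{sep}(T,S)=\left(\frac{3\kappa s^2|T||S|}{\hat I(T;S)}\right)^{1/d}.$$
Here and below, a zero denominator gives the value $\infty$. The *beacons* of $T$ are the members $S$ of the atlas with $Hr/2\le\mathrm{sep}(T,S)\le2Hr$. A branch $Z$ is *active* for $T$ if $\hat I(Z;T)\ge m\lambda^{-1/4}$. An active branch has one coordinate for each beacon:
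$$p_S(Z)=\left(\frac{3\kappa s^2|S|\,\hat I(Z;T)}{\hat I(Z;T,S)}\right)^{1/d}.$$
For a vector $p$, let $T(p,t)$ be the set of all vertices of the graph with at least $k$ branches $Z$ that are active for $T$ and satisfy $\|p(Z)-p\|_\infty\le t$.

## 4. The Mapping Algorithms

The first algorithm builds an atlas at radius $r_0$ around random centers. Let $h=\Theta(\lambda)$ be the integer in Lemma 5.1, and put $\ell'=2h$. Let $\ell$ be the largest odd integer with $b^\ell\le n\lambda^{-10}$, and put $N=\ell+\ell'+3$. Fix a site $x_0$ with $|x_0|=\lfloor1.75r_0\rfloor$.

**Algorithm 1: First-atlas**

1. Thin $G_1$ at random to a graph $G'$ of mean degree $b>1$.
2. Draw $\lceil\log\lambda\rceil$ random vertices. Keep those whose layer $\ell'$ in $G'$ has at least $b^{\ell'}/2$ elements.
3. For each kept vertex $z$:
   - Let $X$ be the union of its layers $0,\dots,\ell$ in $G'$, and let $Y$ be layer $\ell$.
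   - For $u\notin X$, let $Y_u$ be layer $\ell'$ from $u$ in $G'-X$.
   - Let $S=\{u\notin X:\ |Y_u|\ge b^{\ell'}/2,\ \hat I(Y_u;Y)\ge|Y||Y_u|K^N(0,x_0)\}$.
4. Take six new batches. For each such $S$, output the set of vertices having at least $k$ branches $Z$ with $|Z|\ge m/2$ and $\hat I(Z;S)\ge2\tau|Z|$.

The second algorithm turns an $r$-atlas into an $(r/2)$-atlas.

**Algorithm 2: Refine**

Take six new batches. For each $T$ in the atlas:

1. Compute the beacons of $T$, the active branches, and their coordinates.
2. Call the coordinate vector $p$ of an active branch *heavy* if $|T(p,r/50)|\ge r^d/\log\lambda$.
3. Choose a maximal family of heavy vectors with pairwise $\ell_\infty$ distances greater than $r/5$.
4. For each chosen $p$, output $T(p,r)$ as a *child* of $T$.

**Algorithm 3: Map**

1. Run *First-atlas*, and apply *Refine* until the radius is $r_*$.
2. Take six new batches. Put $v$ in $U$ if two of its branches are active for the same final landmark, and assign $v$ to one such landmark.
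3. For $u,v\in U$, let $T_i,T_i'$ be the ancestors at radius $r_i$ of their landmarks. Set $\hat D(u,v)=\mathrm{sep}(T_i,T_i')$ for the first $i$ at which this exceeds $200r_i/\epsilon$. If there is no such $i$, set $\hat D(u,v)=0$.

**Theorem 4.1.** *Fix $d\ge1$, $c>0$ and $a,\epsilon\in(0,1)$.*

(i) *A randomized polynomial-time algorithm outputs, with high probability, an $(a,\epsilon)$-map with $o(n)$ exceptions and $|U|\ge(\zeta(ca)-\epsilon)n$. If $ca>1$, then with high probability it also outputs an $(a,\epsilon)$-map with no exceptions, on a set $U^*$ of density $\Omega(1)$ in every ball of radius $\rho$.*

(ii) *If any algorithm, regardless of running time, outputs an $(a,\epsilon)$-map with $o(n)$ exceptions with high probability, then $\mathrm E|U|\le(\zeta(ca)+o(1))n$.*

## 5. Several Facts about Small-World Graphs

We first record the estimates for $K$ that we need. For $\xi\in\mathbb Z_L^d$, let $e_\xi(x)=e^{2\pi i\xi\cdot x/L}$, and let $\hat K(\xi)$ be the corresponding eigenvalue of $K$.

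**Lemma 5.1.** *The following hold with constants depending only on $d$.*

(i) *For $t=|x-y|$ and $1\le j\le3$, we have $K^j(x,y)=O(\lambda^{-j}\log^{j-1}(2+t)(1+t)^{-d})$. As $t\to\infty$,*
$$K^3(x,y)=(3+o(1))\kappa s(t)^2t^{-d}.$$

(ii) *If $A$ has density at most $p$ in all balls of radius $t\ge2$, then $K^j\mathbf 1_A=O(p+s(t)^j)$ for $1\le j\le3$. If $A$ has density at least $p$ in all balls of radius $t\ge\rho$ centered in $B(x,t')$, where $t^2\le t'\le L/2$, then $\psi_A(x)=\Omega(p\,s(t')^3)$.*

(iii) *There are $\beta>0$ and $h=\Theta(\lambda)$ such that $|\hat K(\xi)|^h\le(1+|\xi|)^{-d-5}$, and $K^j(x,y)=O(\lambda^{-1.7}e^{-\beta j})$ for $2\le j\le h$.*

*Proof.* (i) Consider $\sum_wK(x,w)K(w,y)$. The sites within $t/\log t$ of $x$ contribute $(1+o(1))s(t)K(x,y)$, and so do those within $t/\log t$ of $y$. The others contribute $O(\lambda^{-1}\log\log t)K(x,y)$. The same splitting of $K^2K$ gives main terms $s(t)^2K(x,y)$ and $2s(t)^2K(x,y)$. For bounded $t$, the upper bounds follow from the convergence of $\sum_{w\neq0}|w|^{-2d}\log(2+|w|)$.

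(ii) Sum the estimates in (i) over dyadic shells outside $B(x,4t)$. That ball itself has $K^j$-mass $O(s(t)^j)$.

(iii) For $2\le2^i\le L/4$, let $\nu_i$ be the uniform distribution on $[2^i,2^{i+1})^d$. Then $K(0,\cdot)$ dominates $\Omega(1/\lambda)\sum_i\nu_i$. The formula for a geometric sum shows that $|\hat\nu_i(\xi)|\le1-\Omega(1)$ when $2^i|\xi|_\infty\ge L/16$. There are $\Omega(\log(1+|\xi|))$ such indices. Hence $|\hat K(\xi)|\le(1+|\xi|)^{-\beta_0/\lambda}$ for some $\beta_0>0$, and we take $h=\lceil(d+5)\lambda/\beta_0\rceil$.

Fourier inversion, summed over dyadic shells, gives $K^j(x,y)=O(\lambda(e^{-\beta_0j/(2d)}+1/n))$. For $j\le h$ this is $O(\lambda e^{-10\beta j})$ with a suitable $\beta$. For $j\ge2$ we also have $K^j(x,y)\le\max K^2=O(\lambda^{-2})$. Take the geometric mean of these bounds with weights $0.1$ and $0.9$. □

Two consequences will be used repeatedly. First, a thin set $A$ satisfies
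$$K^j\mathbf 1_A=O(\lambda^{-0.9\min(j,3)})\qquad(j\ge1).\tag{5.1}$$
Second, for $j\ge h$ we have $K^j(x,y)=O(1/n)$. Moreover, if $|g|$ has mean at most 1, then $K^jg$ is $O(1)$ and has Lipschitz constant $O(1/L)$.

**Lemma 5.2.** *Suppose $A\ne\emptyset$ and $M\ge\sum_{j=0}^tb^j\max_xK^j(x,A)$. For each $j\le t$, generation $j$ of the branching walk with mean $b$ has at most $M\lambda^2$ particles in $A$, with overwhelming probability.*

*Proof.* Let $X_j$ be this number, and put $\phi_j(x)=\mathrm E_xe^{X_j/(8M)}-1$. Then $\phi_0\le\mathbf 1_A/(4M)$ and
$$\phi_{j+1}=e^{bK\phi_j}-1\le bK\phi_j\exp(\|bK\phi_j\|_\infty).$$
By induction, $\phi_j\le b^jK^j\mathbf 1_A/(2M)$, because the accumulated exponential factors have product at most $e^{1/2}<2$. Thus $\phi_j\le1$, and Markov's inequality applies. □

**Lemma 5.3.** *Consider the model with constant mean degree, possibly with a fixed set of vertices deleted. Suppose that, with overwhelming probability, every search to depth $t$ finds at most $\Delta$ vertices. Let $|Q|\ge\Delta^2\lambda^5$, and for $v\in Q$ let $E_v$ be an event determined by the search tree from $v$ to depth $t$. With overwhelming probability, the fraction of $v\in Q$ for which $E_v$ holds is within $o(1)$ of its expectation.*

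*Proof.* Search successively from $\lceil\lambda^3\rceil$ independent uniform vertices of $Q$, stopping if a search exceeds size $\Delta$. Before a search, let $A$ be the set of vertices already found. Resample all pairs already examined, to obtain a graph independent of the past.

The next search is the same in the two graphs unless it meets $A$ in the resampled graph. By symmetry of graph distance, this has probability $O(|A|\Delta/|Q|)=o(1)$. So each sampled event has conditional probability within $o(1)$ of the expected fraction. By Azuma's inequality, the sample frequency is within $o(1)$ of that fraction. By Hoeffding's inequality, applied with the graph fixed, it is also within $o(1)$ of the actual fraction. Both statements hold with overwhelming probability. □

The last lemma concerns the long searches of Algorithm 1.

**Lemma 5.4.** *Fix $1<b\le e^{\beta/3}$. Let $X$ be a fixed thin set, let $u\notin X$, and let $2h\le t=O(\lambda)$. Let $Y$ be layer $t$ from $u$ in the model of mean degree $b$ with $X$ deleted. Suppose $|g|$ has mean at most 1 and $\|g\|_\infty\le\min(\lambda^{11},nb^{-t}\lambda^{-10})$. Then*
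$$\mathrm E\Big|b^{-t}\sum_{y\in Y}K^3g(y)-W\,K^{t+3}g(u)\Big|=O(\lambda^{-1/2}),$$
*where $W$ is the limit of the normalized generation sizes of the coupled branching walk.*

*Proof.* Put $f=K^3g$ and $\bar f=K^3|g|$. We first ignore deletions. The sums
$$b^{-j}\sum_{x\text{ in generation }j}\big(K^{t-j}f(x)-K^tf(u)\big)$$
form a martingale starting at 0. Its $j$th increment has variance $b^{-j}\mathrm{Var}(K^{t-j}f(x_j))$, where $x_j$ is a $K$-walk from $u$. For $j\le h$, the Lipschitz bound and (2.2) make this $O(jb^{-j}/\lambda)$. For $j>h$ it is at most $b^{-j}\lambda^{22}$. The total variance is therefore $O(1/\lambda)$. Also, the normalized size of generation $t$ differs from $W$ by $O(b^{-t/2})$ in $L^2$.

It remains to bound $b^{-t}$ times the expected sum of $\bar f$ over deleted particles of generation $t$.

Particles whose ancestor in generation $i$ lies in $X$ contribute $K^i(\mathbf 1_XK^{t-i}\bar f)(u)$. For $i\le h$, this is $O(K^i\mathbf 1_X(u))$. For $i>h$, it is $O(1/n)\langle K^{t-i+3}\mathbf 1_X,|g|\rangle$. By (5.1), the sum over $i$ is $O(\lambda^{-0.9})$.

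Otherwise an ancestor, in some generation $i$, shares its site with another particle of generation at most $i$. Suppose the genealogical path between these two has $e\ge2$ steps, of which $j\le\min(e/2,t)$ are off the line of descent.

If $e\le h$, at least $h$ steps of the line of descent are independent of the collision. The contribution for given $i,e,j$ is then $O(b^{e/2}K^e(0,0))$. By Lemma 5.1(iii), these contributions sum to $O(\lambda^{-0.7})$. If $e>h$, then $K^e(0,0)=O(1/n)$, and the contributions sum to $O(t^3b^t\|g\|_\infty/n)=O(\lambda^{-7})$. □

## 6. Analyzing the Mapping Algorithms

We begin with properties of the main graph alone. They do not refer to any atlas, which is why errors do not pass from one radius to the next.

Fix a radius $r$. A member $u$ of a branch of $v$ is *near* if $|u-v|\le r/\lambda$. Give near members weight $1/\lambda$ and all others weight 1. The branch is *$z$-faulty* if its members in $B(z,r\lambda^2)$ have total weight at least $m\lambda^{-1/2}$. Let $J_z$ be the set of vertices with at least $k$ branches that are $z$-faulty.

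A vertex $v$ is *good* if it has $k$ branches with at least $m/2$ near members each, and has no $z$-faulty branch for any $z\in B(v,10r)$.

**Lemma 6.1.** *There are constants $k$ and $\gamma>0$ such that, with high probability, the following hold for all radii $r=r_i$ and all $v,z$.*

(i) *The branches of $v$ contain $\lambda^{O(1)}$ vertices, of which at most $m\lambda^{2.1}$ lie in $B(z,rn^{2\eta/d})$.*

(ii) *The set $J_z$ is thin, has at most $r^d\lambda^{-4}$ elements, and lies in $B(z,rn^{\eta/(2d)})$.*

(iii) *Good vertices have density at least $\gamma$ in every ball of radius $\rho$.*

(iv) *At least $(\zeta(c_1a_1)-o(1))n$ vertices have two branches with at least $m\lambda^{-1/8}$ near members each.*

*Proof.* (i) By Lemma 5.2 with $A=V$, every search to depth $2R$ finds at most $\Delta=\lambda^{O(1)}$ vertices. For $A=B(z,rn^{2\eta/d})$, separate the walks that have a step longer than $rn^{3\eta/d}$. By (2.2) and (2.3),
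$$K^j(x,A)\le(s+3\eta+O(1/\lambda))^j+O(jn^{-\eta}).$$
So Lemma 5.2 applies with $M=O(m\lambda^{0.05})$.

(ii) Consider paths of length $R$ from $v$ into $B(z,r\lambda^2)$, each weighted by its endpoint. Their expected total weight is at most the corresponding expectation for the branching walk. Write the latter as $\pi_v\,m\lambda^{-1/2}$. There are three kinds of walks.

- Those with a step longer than $r\rho$ contribute $\lambda^{O(1)}\rho^{-d}$, by (2.3).
- Those whose longest step lies in $(r/\lambda^2,r\rho]$ contribute $O(Rm\lambda^{-0.9})$, by (2.2).
- The rest end at near vertices and contribute $O(m/\lambda)$.

When $v$ is far from $z$, we can also apply (2.3) with $t=|v-z|/(2R)$. Hence
$$\pi_v\le\min\{\lambda^{-0.3},\ \lambda^C(r/|v-z|)^d\}\tag{6.1}$$
for a constant $C$ independent of $k$.

Paths to different branches are edge-disjoint. Apply Markov's inequality to the sum, over ordered $k$-tuples of edge-disjoint paths, of the product of their weights. This gives $\Pr[v\in J_z]\le\pi_v^k$. In the same way, the probability that $v_1,\dots,v_j$ all lie in $J_z$ and have pairwise graph distances above $2R$ is at most $\prod_i\pi_{v_i}^k$.

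We now argue as in [Erdős and Tetali 90]. For a set $Q$, put $\mu=\sum_{v\in Q}\pi_v^k$. The probability that $Q$ contains $j$ such vertices is at most $\mu^j/j!$. Therefore, with overwhelming probability,
$$|J_z\cap Q|\le\Delta\lceil6\mu+\lambda^2\rceil.$$
By (6.1), we have $\mu\le|Q|\lambda^{-0.3k}$ and $\mu=O(r^d\lambda^{C-0.3(k-2)})$. For large $k$, this proves thinness and the size bound. For large $k$ we also have $\pi_v^k\le n^{-3}$ whenever $|v-z|>rn^{\eta/(2d)}$, and a union bound gives the containment.

(iii), (iv) In the branching walk, keep only the steps with lengths in $(\rho,r/\lambda^2]$. This gives a Poisson branching process of mean $\mu=c_1s-O(\lambda^{-0.9})$, so $\mu^{R-1}=(1+o(1))m$. Its particles in generation $R$ are near.

By (2.3), with probability $1-o(1)$ no two particles of the full walk, up to generation $R$, share a site while being joined by a genealogical path with a step longer than $\rho$. On this event, no particle of the smaller process is deleted.

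With probability bounded below, the root has $k$ children in the smaller process. By the Paley–Zygmund inequality, each independently has at least $m/2$ descendants in generation $R$ with probability bounded below. The computation in (ii), applied to $B(v,2r\lambda^2)$, excludes faulty branches with probability $1-o(1)$. Thus $v$ is good with probability at least some $2\gamma$.

Next, a child of the root has at least $m\lambda^{-1/8}$ descendants in generation $R$ with probability at least $\theta(\mu)-o(1)$. Indeed, on survival its population exceeds any given constant after a bounded number of generations, with probability as close to 1 as we wish, and Chebyshev's inequality controls the later growth. So there are two such children with probability at least $\zeta(c_1a_1)-o(1)$.

Lemma 5.3 now gives (iii) and (iv). □

From now on we assume the conclusions of Lemmas 3.1 and 6.1. Lemma 3.1 applies throughout, since each group of batches is used only on sets determined before that group is examined.

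For an $r$-landmark $T$, put $T^\circ=T\cap B(z_T,5r)$ and
$$D_T(u)=\Big(\frac1{|T^\circ|}\sum_{y\in T^\circ}|u-y|^{-d}\Big)^{-1/d}.$$

**Lemma 6.2.** *Let $T,S$ be $r$-landmarks, and let $t=|u-z_T|\ge6r$.*

(i) *We have $\psi_T(u)=O(\lambda^{-1}(r/t)^d+\lambda^{-2.7})$. If $t\ge rn^{2\eta/d}$, then $\psi_T(u)=O(n^{-\eta})$.*

(ii) *If $t=O(r)$, then $\psi_T(u)=(3+o(1))\kappa s^2|T|D_T(u)^{-d}$.*

(iii) *If either $\mathrm{sep}(T,S)$ or $|z_T-z_S|$ is $O(r)$, then they differ by at most $12r$.*

*Proof.* For (i) and (ii), apply Lemma 5.1(i) to $T^\circ$ and (5.1) to $T\setminus T^\circ$. The second bound in (i) follows from condition 3 and $|T|=O(r^d)$.

For (iii), condition 2 gives
$$I(T;S)=\sum_{x\in T^\circ,\,y\in S^\circ}K^3(x,y)+O(r^d\lambda^{-3}).$$
Every distance in this sum is within $10r$ of $|z_T-z_S|$. By condition 1, only an $o(1)$ fraction of these distances are below $r/\lambda$, and the error term is $o(\kappa|T||S|r^{-d})$. Lemma 5.1(i) now gives $\mathrm{sep}(T,S)\le|z_T-z_S|+11r$ when $|z_T-z_S|=O(r)$. For any fixed $C$, it also gives $\mathrm{sep}(T,S)\ge\min(|z_T-z_S|,Cr)-12r$. □

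Combining Lemma 6.2(i) with Lemma 6.1(i), every branch $Z$ satisfies
$$\sum_{u\in Z\setminus B(z_T,r\lambda^2)}\psi_T(u)=O(m\lambda^{-0.6}).\tag{6.2}$$

**Lemma 6.3.** *Let $H$ be a sufficiently large constant and let $\delta\le1/(10H)$. Then* Refine *turns an $r$-atlas into an $(r/2)$-atlas. Each landmark $T$ has $O(1)$ children, with centers in $B(z_T,7r)$.*

*Proof.* Fix $T$ and write $z=z_T$. Let $D(x)=(D_S(x))_S$, where $S$ ranges over the beacons of $T$.

*The map $D$ is nearly an isometry.* By Lemma 6.2(iii), each beacon has its center at distance between $Hr/3$ and $3Hr$ from $z$. For every unit vector $e$, a landmark covering the site nearest to $z+Hre$ is a beacon. Differentiation gives
$$\nabla D_S(x)=\frac{D_S(x)^{d+1}}{|S^\circ|}\sum_{y\in S^\circ}\frac{x-y}{|x-y|^{d+2}}=\frac{z-z_S}{|z-z_S|}+O(1/H)$$
on $B(z,8r)$. Thus, for large $H$ and all $x,y$ in this ball,
$$0.99|x-y|\le\|D(x)-D(y)\|_\infty\le1.01|x-y|.\tag{6.3}$$

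*Branches that are not faulty report correct coordinates.* Let $Z$ be an active branch of $v$ that is not $z$-faulty, and let $Z'$ consist of its near members in $B(z,r\lambda^2)$. Then $|Z'|\le m\lambda^{1/2}$, and $Z$ has at most $m\lambda^{-1/2}$ other members in that ball.

For a beacon $S$, Lemma 6.2(i) gives $\psi_T\psi_S=O(1/\lambda)$ everywhere, and $\psi_S=O(1/\lambda)$ outside $B(z,r\lambda^2)$. Using (6.2), we obtain
$$I(Z;T)=I(Z';T)+O(m\lambda^{-1/2}),\qquad I(Z;T,S)=I(Z';T,S)+O(m\lambda^{-3/2}).$$
Since $Z$ is active, $I(Z';T)\ge m\lambda^{-1/4}/2$. So some $u\in Z'$ has $\psi_T(u)\ge\lambda^{-3/4}/2$. By Lemma 6.2(i), this $u$ lies in $B(z,6r)$, and hence $v\in B(z,7r)$.

On $Z'$ we then have $\psi_S=(3+o(1))\kappa s^2|S|D_S(v)^{-d}$, which is $\Omega(1/(\lambda\log\lambda))$. The two error terms above are therefore negligible. So are the errors in Lemma 3.1, because $m\ge\lambda^{30}$. We conclude that
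$$v\in B(z,7r)\qquad\text{and}\qquad\|p(Z)-D(v)\|_\infty=o(r).\tag{6.4}$$

*The children are landmarks.* If $p$ is heavy, then $T(p,r/50)$ contains a vertex $z'\notin J_z$. Among the $k$ branches that put $z'$ in this set, one is not $z$-faulty. By (6.4), we have $z'\in B(z,7r)$ and $\|p-D(z')\|_\infty\le r/50+o(r)$. By (6.3), the vertices $z'$ belonging to the chosen vectors are $r/10$ apart, so there are $O(1)$ of them.

The same reasoning shows that $T(p,r)\setminus J_z\subseteq B(z',1.1r)$. By Lemma 6.1(ii) and heaviness, $T(p,r)$ is an $(r/2)$-landmark with center $z'$.

*Every site remains covered.* Suppose $T$ covers $x$. By Lemma 5.1(ii), $\psi_T=\Omega(1)$ on $B(x,0.9r)$. Hence every good vertex in $B(x,0.6r)$ has $k$ active branches, and they satisfy (6.4).

Let $p_0$ be the coordinate vector of such a branch of a good vertex in $B(x,\rho)$. Then $T(p_0,r/50)$ contains all good vertices of $B(x,r/100)$, so $p_0$ is heavy. Some chosen $p$ is within $r/5$ of $p_0$. By (6.3), the child $T(p,r)$ contains all good vertices of $B(x,0.6r)$. By Lemma 6.1(iii), it covers $x$ at radius $r/2$. □

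**Lemma 6.4.** *There are constants $b\in(1,c_1)$, $\tau>0$ and $0<\delta\le1/(10H)$ such that* First-atlas *outputs an $r_0$-atlas with high probability.*

*Proof.* We take $b$ close to 1. Write $b^{\ell'}=n^\sigma$, so that $\sigma=\Theta(b-1)$ with constants depending only on $d$. In particular, we may assume $\sigma<1/10$, $\ell\ge2h$ and $b\le\min(2,e^{\beta/3})$.

*The centers.* The variable $W$ in Lemma 5.4 has mean 1 and second moment $b/(b-1)$. Apply that lemma with $g=1$, together with the Paley–Zygmund inequality. A layer $\ell'$ has at least $b^{\ell'}/2$ vertices with probability at least $(b-1)/20$, even if a thin set is deleted.

By Lemma 5.2, searches to depth $\ell'$ find at most $n^\sigma\lambda^4$ vertices. Lemma 5.3 therefore applies to balls of radius $n^{3\sigma/d}$. It follows that, with high probability, every site is within $r_0/10$ of a kept vertex.

By Lemma 5.4, the normalized sizes of layers $\ell'$ and $\ell$ differ by $O(\lambda^{-1/2})$ in mean. So with high probability $|Y|\ge b^\ell/3$ for every kept vertex.

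The sets $X$ are thin. Indeed, for a ball $A$ of radius $\rho$, Lemma 5.1(iii) gives
$$K^j(x,A)\le\min\{1,O(|A|e^{-\beta j})\}=O(|A|^{1/2}e^{-\beta j/2})\qquad(j\le h),$$
while $K^j(x,A)=O(|A|/n)$ for $j>h$. So Lemma 5.2 applies with $M=O(|A|\lambda^{-10})$, and $|X\cap A|=O(|A|\lambda^{-7})$.

*The quantity being measured.* For a kept vertex $z$, put $g=n\mathbf 1_Y/|Y|$, so that $g\le\lambda^{11}$. Let
$$F(x)=nK^N(0,x)=\sum_\xi\hat K(\xi)^Ne_\xi(x).$$
Fourier expansion gives
$$\max_u|K^{\ell'+3}g(u)-F(u-z)|\le\sum_\xi|\hat K(\xi)|^{\ell'}\Big|\frac1{|Y|}\sum_{y\in Y}K^3e_\xi(y)-K^{\ell+3}e_\xi(z)\Big|.$$
Apply Lemma 5.4 to each $e_\xi$ and to the constant 1. For each drawn vertex, the right side multiplied by $b^{-\ell}|Y|$ has expectation $O(\lambda^{-1/2})$. Hence the right side is $o(1)$ for all kept vertices, with high probability.

Since $N$ is even, the Fourier coefficients of $F$ are nonnegative. They are at most $(1+|\xi|)^{-d-5}$, and by (2.2) they are $\Omega(1)$ when $|\xi|=1$. Thus $F(0)-F(x)=\Omega(|x|^2/L^2)$. By Taylor expansion and the symmetries of the lattice,
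$$F(0)-F(x)=\chi|x|^2/L^2+O(|x|^4/L^4)+o(1),\qquad\chi=\Theta(1).$$
Once $b$ is fixed, we can therefore choose $\delta$ so small that
$$F(x)-F(x_0)\ \begin{cases}\ge\Omega(1)&\text{if }|x|\le1.5r_0,\\ \le-\Omega(1)&\text{if }|x|\ge2r_0.\end{cases}\tag{6.5}$$

*The set $S$.* Condition on the search from $z$. The graph $G'-X$ has not been examined. Call $u\notin X$ *large* if $|Y_u|\ge b^{\ell'}/2$. Call it *misleading* if it is large and the average of $K^3g$ over $Y_u$ differs from $K^{\ell'+3}g(u)$ by more than $\lambda^{-1/4}$. By Lemma 5.4, each $u$ is misleading with probability $o(1)$.

By Lemma 5.3, in every ball of radius $n^{3\sigma/d}$ the large vertices have density at least $(b-1)/30$, and the misleading vertices have density $o(1)$. A large vertex that is not misleading satisfies
$$\frac{n\hat I(Y_u;Y)}{|Y||Y_u|}=F(u-z)+o(1).$$
By (6.5), it belongs to $S$ if $|u-z|\le1.5r_0$, and does not if $|u-z|\ge2r_0$. Lemma 5.1 now gives positive constants $C_1,C_2$, depending only on $d$, such that
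$$\psi_S\ge C_1(b-1)\ \text{ on }B(z,1.4r_0),\qquad \psi_S\le C_2(b-1)^3+o(1)\ \text{ outside }B(z,3r_0).$$
Put $\tau=C_1(b-1)/3$, and fix $b$ so close to 1 that the second bound is below $\tau$.

*The output.* At radius $r_0$, the ball $B(z,r_0\lambda^2)$ is the whole torus. So if a branch has at least $m/2$ members and is not $z$-faulty, all but an $o(1)$ fraction of its members are near. Such a branch of $v$ passes the test in step 4 if $|v-z|\le1.3r_0$, and fails if $|v-z|\ge4r_0$.

The output set therefore lies in $B(z,4r_0)\cup J_z$ and contains every good vertex of $B(z,1.3r_0)$. By Lemma 6.1, it is an $r_0$-landmark that covers every site of $B(z,r_0/10)$. □

*Proof of Theorem 4.1(i).* If $ca\le1$, take $U=\emptyset$. Otherwise run *Map*. By Lemmas 6.3 and 6.4, it builds an atlas at each of the $O(\lambda)$ radii. The number of landmarks is $e^{O(\lambda)}=n^{O(1)}$, so the running time is polynomial. We halt if this bound is exceeded.

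A vertex counted in Lemma 6.1(iv) has two active branches for any final landmark that covers it. Hence $|U|\ge(\zeta(ca)-\epsilon)n$.

Call $v\in U$ exceptional if it is farther than $r_*n^{\eta/d}$ from the center $z$ of its landmark. By (6.2), every active branch meets $B(z,r_*\lambda^2)$. An exceptional vertex is therefore the midpoint of a path of length $2R$ whose ends are within $2r_*\lambda^2$ of each other, and which has a step longer than $r_*n^{\eta/d}/(2R)$. By (2.3), a given vertex has this property with probability at most $n^{-\eta+o(1)}$. So there are $o(n)$ exceptional vertices with high probability.

Let $u,v\in U$ be nonexceptional, and let $t$ be the distance between the centers of their final landmarks. Since $a_1+\eta<a$, we have $t=|u-v|+o(n^{a/d})$. By Lemma 6.3, each final center is within $14r_i$ of the center of its ancestor at radius $r_i$. By Lemma 6.2(iii),
$$|\mathrm{sep}(T_i,T_i')-t|\le40r_i$$
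whenever either quantity is $O(r_i)$.

If step 3 of *Map* finds no index, then $t=O(r_*)$, and the answer 0 satisfies (2.1). If it finds a first index $i$, then $t=O(r_i)$, either because $i=0$ or because the test failed at $i-1$. Consequently $t\ge160r_i/\epsilon$, and the error is at most $\epsilon t/4$. This proves (2.1).

Finally, let $U^*$ be the union of the final landmarks, with each vertex assigned to a landmark containing it. By condition 3, none of these vertices is exceptional. Since every site is covered, $U^*$ has density at least $\gamma$ in every ball of radius $\rho$. □

## 7. The Limit of Resolution

A vertex that is held in place by at most one short edge can be moved without changing the observed graph. We show that such vertices cannot be mapped.

*Proof of Theorem 4.1(ii).* A *configuration* $\omega$ consists of the named graph, the placement of its vertices on the torus, the random bits of the algorithm, and a uniformly random vertex $u$. Let $U_0(\omega)$ be a largest subset of $U$ on which (2.1) holds. Choose $\delta_n\to0$, with $\delta_n\ge1/\lambda$, such that $|U\setminus U_0|\le\delta_nn$ with high probability.

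Partition the torus into boxes of side $\Theta(n^{a/d})$. Call a box *rich* if $U_0$ has density at least $\delta_n^{1/3}$ in it, and *clean* if $U\setminus U_0$ has density at most $\delta_n^{2/3}$ in it. Counting shows that, with high probability:

(a) if $u\in U$, then $u\in U_0$ and the box of $u$ is rich;

(b) all but $o(n)$ sites lie in clean boxes.

Fix $a<a_2<a_3<a'<1$ and an integer $M$. Call $u$ *loose* if it lies in a connected set $C$ of total degree at most $M$ with the following property. Every edge leaving $C$ has scale above $a'$, except possibly one, the *bridge*, which has scale at most $a$. We choose $C$ by a fixed rule from the neighborhood of $u$ of depth $M+1$.

By (2.2), the neighborhood of $u$ converges to a Poisson$(c)$ tree whose edge scales are independent and uniform on $[0,1]$. Keep only the edges of scale at most $a$. With probability $1-\zeta(ca)$, at most one child of the root then has infinitely many descendants. In that case the root and the finite subtrees form a set $C$ as above, for $M$ large enough and $a'$ close enough to $a$. So the limiting probability that $u$ is loose can be made at least $1-\zeta(ca)$ minus any positive constant. It suffices to prove
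$$\Pr[u\in U\text{ and }u\text{ is loose}]=o(1).\tag{7.1}$$

*The move.* Draw a displacement $y$ from $K(0,\cdot)$, independently of $\omega$. Call it *allowed* if $u$ is loose, $a_2<s(|y|)<a_3$, and all sites of $C+y$ hold isolated vertices. In that case, exchange the vertices at $x$ and $x+y$ for each site $x$ of $C$. The resulting configuration $\omega'$ has the same named graph, and hence the same $U$ and $\hat D$.

Condition on the neighborhood that determines $C$, including its positions. Then $y$ is allowed with probability $(a_3-a_2)e^{-c|C|}+o(1)$. Two independent displacements are both allowed with the square of this probability, up to $o(1)$. By Chebyshev's inequality, the probability of an allowed move given the entire configuration is bounded below, except on a set of loose configurations of probability $o(1)$. Thus (7.1) will follow from
$$\Pr[u\in U\text{ and }y\text{ is allowed}]=o(1).\tag{7.2}$$

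*The new configuration is typical.* Given the named graph, the probability of a placement is proportional to the product of $K$ over the edges. The move does not change the factors for edges inside $C$. It changes each factor for an edge of scale above $a'$ by $1+o(1)$. If there is a bridge, with displacement $w$, its factor changes from $K(0,w)$ to $K(0,w+y)=(1+o(1))K(0,y)$. Therefore
$$\Pr[\omega]\,K(0,y)=(1+o(1))\Pr[\omega']\cdot\begin{cases}K(0,y)&\text{without a bridge},\\K(0,w)&\text{with a bridge}.\end{cases}$$

Given $\omega'$, there are boundedly many choices for $C$ and its bridge. Once these are fixed, $\omega$ is determined by $y$ in the first case and by $w$ in the second. Summing, an allowed move produces $\omega'$ with probability $O(\Pr[\omega'])$. Hence the probability that the move is allowed and $\omega'$ violates (a) is $o(1)$.

*The contradiction.* The position of $u$, shifted by $y$, is uniform and independent of the graph, its placement, and the algorithm's bits. By (b), its box $Q$ is clean in $\omega$ with high probability.

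So on the event in (7.2), apart from probability $o(1)$, we have $u\in U_0(\omega)\cap U_0(\omega')$, and $Q$ is rich in $\omega'$ and clean in $\omega$. Since $(\delta_n^{1/3}-\delta_n^{2/3})|Q|\to\infty$, the box contains an unmoved vertex $v\in U_0(\omega)\cap U_0(\omega')$.

Applying (2.1) in $\omega'$ gives $\hat D(u,v)=O(n^{a/d})$. Applying it in $\omega$ gives $\hat D(u,v)=\Omega(n^{a_2/d})$. These are incompatible for large $n$, which proves (7.2). □

## 8. A Graph-Drawing Algorithm

The distance estimates give a faithful drawing of $U^*$ around any of its vertices, at any magnification down to the additive error.

**Algorithm 4: Display**

Given $v\in U^*$ and a radius $r$:

1. Find $v_1,\dots,v_d\in U^*$ with $|\hat D(v,v_i)-r|\le3\epsilon r$ for all $i$, and $|\hat D(v_i,v_j)-\sqrt2r|\le3\epsilon r$ for $i\ne j$.
2. Draw each $u\in U^*$ with $\hat D(u,v)\le r$ at the point whose $i$th coordinate is
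$$\frac{\hat D(u,v)^2+r^2-\hat D(u,v_i)^2}{2r}.$$

**Corollary 8.1.** *Let $1/c<a<1$, and let $\epsilon$ be sufficiently small in terms of $d$. With high probability, for every $v\in U^*$ and every $r$ with $n^{a/d}/\epsilon\le r\le L/10$,* Display *places each drawn vertex within $O(\epsilon r)$ of its true position, up to one rigid motion. The implied constant depends only on $d$.*

*Proof.* Since $U^*$ meets every ball of radius $\rho$, it has vertices close to the $d$ points obtained by moving $v$ a distance $r$ along each axis. By (2.1), these pass the test in step 1.

For any vertices that pass the test, the vectors $(v_i-v)/r$ have Gram matrix within $O(\epsilon)$ of the identity. They are therefore within $O(\epsilon)$ of an orthonormal basis. By (2.1) and the cosine law, the $i$th coordinate given to $u$ is $\langle u-v,v_i-v\rangle/r+O(\epsilon r)$. □

## References

[Abbe and Sandon 15] E. Abbe and C. Sandon. "Community Detection in General Stochastic Block Models: Fundamental Limits and Efficient Algorithms for Recovery." In *Proceedings of FOCS 2015*, pp. 670–688, 2015.

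[Abraham et al. 15] I. Abraham, S. Chechik, D. Kempe, and A. Slivkins. "Low-Distortion Inference of Latent Similarities from a Multiplex Social Network." *SIAM Journal on Computing* 44:3 (2015), 617–668.

[Chin et al. 25] B. Chin, E. Mossel, Y. Sohn, and A. S. Wein. "Stochastic Block Models with Many Communities and the Kesten–Stigum Bound." In *Proceedings of COLT 2025*, 2025.

[Chung and Tsiatas 12] F. Chung and A. Tsiatas. "Finding and Visualizing Graph Clusters Using PageRank Optimization." *Internet Mathematics* 8:1–2 (2012), 46–72.

[Erdős and Tetali 90] P. Erdős and P. Tetali. "Representations of Integers as the Sum of $k$ Terms." *Random Structures and Algorithms* 1 (1990), 245–261.

[Fraigniaud et al. 10] P. Fraigniaud, E. Lebhar, and Z. Lotker. "Recovering the Long-Range Links in Augmented Graphs." *Theoretical Computer Science* 411 (2010), 1613–1625.

[Kleinberg 00] J. Kleinberg. "The Small-World Phenomenon: An Algorithmic Perspective." In *Proceedings of STOC 2000*, pp. 163–170, 2000.

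[Li et al. 17] C. Li, F. M. F. Wong, Z. Liu, and V. Kanade. "From Which World Is Your Graph?" *Advances in Neural Information Processing Systems* 30, 2017.

[Sandberg 06] O. Sandberg. "Distributed Routing in Small-World Networks." In *Proceedings of ALENEX 2006*, pp. 144–155, 2006.
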